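\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bbm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\Luka}{\L{}ukasiewicz }
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Maj}{\mathrm{Maj}}

\title[The length of many-valued formulae]{The Length of Many-Valued Formulae for Neurons and Majority Cellular Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zhang and B\"olcskei showed that the transition function of every cellular automaton (CA) is expressed by a formula in Rational \Luka logic, and that such a formula can be read out of a ReLU network neuron by neuron. We study how short these formulae can be, measuring length by the number of variable occurrences. Consider a clipped neuron with nonzero integer weights $|m_1|\geq\cdots\geq|m_n|$ and rational bias, whose transition region contains the center of the unit cube. We prove that every formula for it has length $\Omega\bigl(\sum_i|m_i|\sqrt{i/\log 2i}\bigr)$, and we construct one of length $O\bigl(\sum_i|m_i|\sqrt{i\log\log 4i}+n^6\bigr)$. For large weights, the optimal length is hence $\sum_i\sqrt{i}\,|m_i|$, up to factors logarithmic in $n$. For the majority CA with $k$ states and neighborhood size $n$, the shortest negation-free formula has length $\Theta(k^{2/3}n^{5/3}+kn^{3/2})$, and for $k\geq n^{3/2}$ negation saves at most a factor $O(\sqrt{\log n})$. In particular, the binary majority rule has a formula of length $O(n^{5/3})$, which is below Khrapchenko's quadratic bound for formulae over \texttt{AND}, \texttt{OR}, and \texttt{NOT}.
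\end{abstract}
\maketitle

\section{Introduction}

A trained neural network holds what it has learned in a list of numbers. One way of making this knowledge readable is to convert the network into a logical formula. For ReLU networks the natural target is \Luka logic, whose truth functions are piecewise linear \cite{McN51}. Zhang and B\"olcskei \cite{ZB1} carried out this program for cellular automata (CA). They proved that every transition function is expressed by a DMV term, that is, by a formula in Rational \Luka logic. They also showed that it is realized by a ReLU network with integer weights and rational biases, and gave an algorithm that reads a DMV term out of such a network. The algorithm rewrites the network in terms of clipped neurons
\begin{equation}\label{eq:neuron}
\sigma(A(x)),\qquad A(x)=m_1x_1+\cdots+m_nx_n+b,\qquad m_i\in\mathbb{Z},\ b\in\mathbb{Q},
\end{equation}
where $\sigma(t)=\min\{1,\max\{0,t\}\}$. It then finds a term for each neuron and substitutes these terms into one another.

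A formula is of use only if it is not too long. The bound known for the term that this procedure assigns to a single neuron is exponential in $\sum_i|m_i|$ \cite{ZB2}, whereas the slopes of the neuron only force length $\sum_i|m_i|$. We therefore ask, ``How short can the formula behind a neuron, or behind a CA, be made by any algorithm?''

We show that the answer is governed by a second obstruction besides slope: all intermediate results of a formula have to fit into the unit interval. Order the weights so that $|m_1|\geq\cdots\geq|m_n|\geq1$, and suppose that $A$ takes a value in $[0,1]$ at the center of the unit cube. Then the length $L$ of the shortest DMV term for \eqref{eq:neuron} satisfies
\begin{equation}\label{eq:main1}
c\sum_{i=1}^n|m_i|\sqrt{\frac{i}{\log 2i}}\;\leq\;L\;\leq\;C\sum_{i=1}^n|m_i|\sqrt{i\log\log 4i}\,+\,Cn^6 .
\end{equation}
As soon as $\sum_i\sqrt i\,|m_i|\geq n^6$, the two sides agree up to factors logarithmic in $n$, so that the $i$-th largest weight costs about $\sqrt i$ per unit. The lower bound persists when a uniform error of $1/5$ is tolerated. Since \eqref{eq:neuron} is a ReLU network with two hidden neurons, no extraction algorithm can achieve length proportional to the total weight of the network.

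For a CA, a term has to be correct only on a finite grid, and one is free to choose the interpolation. We determine the effect of this freedom for the majority CA with $k$ states and neighborhood size $n$. For all $n$ and $k$, its shortest negation-free DMV term has length
\begin{equation}\label{eq:main2}
\Theta\bigl(k^{2/3}n^{5/3}+kn^{3/2}\bigr).
\end{equation}
For $k\geq n^{3/2}$, terms with negation can be shorter by at most a factor $C\sqrt{\log 2n}$. The case $k=2$ of \eqref{eq:main2} shows that many-valued logic pays off even for binary CA: the length is $\Theta(n^{5/3})$, while every formula over \texttt{AND}, \texttt{OR}, and \texttt{NOT} has length at least $n^2/4$.

Two ranges remain open. For neurons with weights $\pm1$, our bounds leave a gap between $n^{3/2}/\sqrt{\log n}$ and $n^2$. For $k<n^{3/2}$, we do not know whether negation can improve substantially on \eqref{eq:main2}. We also note that the upper bounds in \eqref{eq:main1} and \eqref{eq:main2} use permutations obtained by the probabilistic method.

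\textit{Notation:} Logarithms are to base $2$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $\rho(t)=\max\{0,t\}$. The vector $\one$ has all entries equal to $1$, $\one_S$ is the indicator vector of the set $S$, and $e_i$ is the $i$-th unit vector. Vectors are compared entrywise. A dyadic interval is a set $I=[j2^{-l},(j+1)2^{-l})\subseteq[0,1)$ with integers $j,l\geq0$, and $|I|$ is its length. Powers of two are the numbers $1,2,4,\ldots$

\subsection{DMV terms and their length}
Rational \Luka logic \cite{Ger} has the following operations on $[0,1]$:
\[
\lnot x=1-x,\qquad x\oplus y=\min\{1,x+y\},\qquad x\odot y=\max\{0,x+y-1\},\qquad \delta_jx=x/j\quad(j\in\mathbb{N}).
\]
Every rational number in $[0,1]$ is the value of a term without variables, so we admit these numbers as constants.

\begin{defn}[Length]
A \emph{DMV term} is an expression formed from variables and rational constants in $[0,1]$ by means of $\lnot,\oplus,\odot$, and the $\delta_j$. It is \emph{negation-free} if it does not contain $\lnot$. We use the same symbol for a term $\tau$ and its term function $[0,1]^n\to[0,1]$. The number of occurrences of $x_i$ in $\tau$ is $\ell_i(\tau)$, and the \emph{length} of $\tau$ is $\ell(\tau)=\sum_i\ell_i(\tau)$. For a function $f$ on a subset of $[0,1]^n$, we denote by $L(f)$ the least length of a DMV term that agrees with $f$ on this subset, and by $L^+(f)$ the least length of a negation-free such term.
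\end{defn}

This notion of length is the one used in \cite{ZB2} and in Boolean complexity theory. As in \cite{ZB1}, a CA with $k\geq2$ states has state set $K=\{0,1/\kappa,\ldots,1\}$, where $\kappa=k-1$ throughout. It updates every cell by applying a transition function $f:K^n\to K$ to the $n$ cells in its neighborhood. The geometry of the neighborhood plays no role for us.

\begin{exmp}[Majority CA]
The majority CA has the totalistic transition function
\[
\Maj_{n,k}(x)=\mathbbm{1}_{\{x_1+\cdots+x_n>n/2\}},\qquad x\in K^n .
\]
With $s_0=\lfloor n\kappa/2\rfloor$, it equals $0$ if the integer $\kappa\sum_ix_i$ is at most $s_0$, and $1$ otherwise.
\end{exmp}

\subsection{The binary majority CA}\label{sec:binary}
The case $k=2$ already displays the main ideas. Khrapchenko \cite{Khr} proved that a formula over \texttt{AND}, \texttt{OR}, and \texttt{NOT} which is $0$ on $U\subset\{0,1\}^n$ and $1$ on $W\subset\{0,1\}^n$ has length at least $e^2/(|U||W|)$, where $e$ is the number of edges of the cube between $U$ and $W$. For the two layers on either side of the threshold, this gives length at least $(s_0+1)(n-s_0)\geq n^2/4$ for $\Maj_{n,2}$. The bound applies to all terms of \Luka logic proper, which has neither the $\delta_j$ nor constants other than $0$ and $1$.

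With division, length $n^2$ is easy to attain. The term
\[
u=(\delta_nx_1\oplus\cdots\oplus\delta_nx_n)\odot(1-s_0/n)
\]
equals $\rho(\sum_ix_i-s_0)/n$, so the $\oplus$-sum of $n$ copies of $u$ is $\sigma(\sum_ix_i-s_0)$. We divided by $n$ to keep the partial sums inside $[0,1]$, and then had to make $n$ copies to undo the division.

Informally, one can do better as follows. If the centered variables $x_i-1/2$ are added in random order, then for $x$ near the threshold the partial sums are only of size $\sqrt n$. So we divide by some $w$ between $\sqrt n$ and $n$, and use a different order in each of the $w$ copies. Every order overflows on some inputs, but a single input can spoil only about $n^2/w^2$ of the orders. This is a small fraction of the copies when $w$ is a large multiple of $n^{2/3}$, which leads to length $n^{5/3}$. When the weights or the number of states are large, many copies are needed anyway, and $w$ can be lowered to $\sqrt n$. This is the origin of the exponent $3/2$.

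\subsection{Previous work}
The neuron-level step in \cite[Lemma 4.4]{ZB1} goes back to Rose and Rosser \cite{RR} and Mundici \cite{Mun}. For integer bias, its output has length at most $2^{\sum_i|m_i|}-1$ \cite{ZB2}. Aguzzoli \cite{Agu} obtained length quadratic in the weight for neurons with one input. Preto and Finger \cite{PF} represent networks in polynomial size by means of auxiliary variables and side conditions, and Heiman, Kuusisto, and Turunen \cite{HKT} translate networks into formulae whose values are scaled down. Neither of these yields a single term for the function itself. The only lower bound for DMV terms of neurons that we know of is the slope bound $\ell_i(\tau)\geq|m_i|$; see \cite{AC} for bounds of this kind in \Luka logic. Tur\'an and Vatan \cite{TV} proved superlinear lower bounds for formulae with arithmetic and sign gates, but in that model a neuron has linear length.

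Random constructions of short formulae for majority originate with Valiant \cite{Val}. The work closest to \eqref{eq:main2} is by Kulikov and Podolskii \cite{KP}, who compute majority by shallow circuits of smaller majority gates. They use random partitions of the inputs and meet the exponent $2/3$ for the fan-in. Lower bounds in that model use the influences of monotone functions of few variables \cite{KP}, \cite{Pos}, and our argument in Section~\ref{sec:positive} is of this type, with a distribution adapted to the term.

We also borrow the following tools: the representation of ReLU networks as differences of convex functions \cite{ZNL}, the splitting of a formula into parts of comparable length \cite{Spi} or into many short pieces \cite{IMZ}, and the wrap-around rule from scheduling theory \cite{McN59}, which is the model for Lemma~\ref{lem:combine}.

\subsection{Outline of the paper}
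Section~\ref{sec:lower} proves the lower bound in \eqref{eq:main1}, and Section~\ref{sec:upper} the upper bound. The majority CA is treated in Section~\ref{sec:CA}. Three auxiliary lemmata are proved in the appendices.

\section{Convexity and the length of DMV terms}\label{sec:lower}
We attach to every term a function that records how much is cut off by truncation during its evaluation. This function is convex, and it bends at least as much as the term does. It is also a sum of bounded functions, most of which depend on few variables. The lower bound results from comparing these two properties.

\subsection{The overflow function}
It is convenient to work with a larger class of expressions.

\begin{defn}[$\sigma$-tree]
Variables and real constants in $[0,1]$ are \emph{$\sigma$-trees}, and their \emph{overflow} is $V=0$. If $\tau_1,\tau_2$ are $\sigma$-trees, $\alpha_1,\alpha_2\in[-1,1]$, $\beta\in\mathbb{R}$, and $w=\alpha_1\tau_1+\alpha_2\tau_2+\beta$, then $\tau=\sigma(w)$ is a $\sigma$-tree with overflow
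\[
V_\tau=|\alpha_1|V_{\tau_1}+|\alpha_2|V_{\tau_2}+|w-\sigma(w)| .
\]
The numbers $\ell_i(\tau)$ and $\ell(\tau)$ are defined as for terms.
\end{defn}

Each DMV operation is a node of this kind, with a constant as the second argument in the unary cases. Every DMV term is therefore a $\sigma$-tree with the same variable occurrences.

\begin{lem}\label{lem:convex}
For every $\sigma$-tree $\tau$, the functions $V_\tau+\tau$ and $V_\tau-\tau$ are convex on $[0,1]^n$ and $\ell_i(\tau)$-Lipschitz in $x_i$. In particular, $V_\tau$ is convex, and both $V_\tau$ and $\tau$ are $\ell_i(\tau)$-Lipschitz in $x_i$.
\end{lem}

\begin{proof}
This is clear for variables and constants. For $\tau=\sigma(w)$, put $F=|\alpha_1|V_{\tau_1}+|\alpha_2|V_{\tau_2}$. By induction, $F+w$ and $F-w$ are convex and $\ell_i(\tau)$-Lipschitz in $x_i$. Checking the cases $w<0$, $0\leq w\leq1$, and $w>1$ gives
\[
V_\tau+\tau=\max\{F+w,\,F-w\},\qquad V_\tau-\tau=\max\{F+w-2,\,F-w\}.
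\]
Both properties are preserved under maxima.
\end{proof}

\begin{lem}\label{lem:split}
Let $\tau$ be a $\sigma$-tree of length $\ell$ in $n\geq2$ variables. Then $V_\tau$ is the sum of a constant and finitely many continuous functions with values in $[-1,1]$. Apart from at most $6\ell/n$ exceptions, these functions can be listed as $Q_1,Q_2,\ldots$ so that $Q_j$ depends on at most $s_j\leq n/2$ variables and $\sum_js_j\leq C\ell\log 2n$.
\end{lem}

\begin{proof}
If $\ell=0$, then $V_\tau$ is constant. If $\ell=1$, then $V_\tau-V_\tau(0)$ depends on one variable and has values in $[-1,1]$ by Lemma~\ref{lem:convex}.

Let $\ell\geq2$. Descending from the root, always into the longer subtree, we find a subtree $\tau_1$ with $\ell/3\leq\ell(\tau_1)\leq2\ell/3$. Replace it by a new variable $y$ to obtain a $\sigma$-tree $\gamma(x,y)$, and put $\tau_2(x)=\gamma(x,0)$. Let $\lambda\in[0,1]$ be the product of the absolute values of the coefficients on the path from $y$ to the root. By the definition of overflow,
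\[
V_\tau(x)=V_\gamma(x,\tau_1(x))+\lambda V_{\tau_1}(x)=Q(x)+V_{\tau_2}(x)+\lambda V_{\tau_1}(x),
\]
where $Q(x)=V_\gamma(x,\tau_1(x))-V_\gamma(x,0)$. As $y$ occurs once in $\gamma$, Lemma~\ref{lem:convex} gives $|Q|\leq1$. Moreover, $Q$ depends on at most $\ell$ variables.

Apply the same step to $\tau_1$ and $\tau_2$, and continue until all pieces have length $1$. The pieces form a binary tree, in which the two children of a piece partition its variable occurrences and each receive between one and two thirds of them. A piece of length $s$ contributes one function with values in $[-1,1]$ that depends on at most $s$ variables.

Call a piece large if its length exceeds $n/2$, and small otherwise. Every large piece has two children. The small children of large pieces are disjoint, have length greater than $n/6$, and are at least as numerous as the large pieces. Hence there are at most $6\ell/n$ large pieces. Finally, each occurrence lies in at most $1+\log_{3/2}n$ small pieces, which bounds the sum of their lengths.
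\end{proof}

\subsection{Second differences across a hyperplane}
Fix a probability density $p=\phi^2$ on $\mathbb{R}$, where $\phi$ is smooth, positive on $(-1/16,1/16)$, and zero elsewhere. Then $\|p'\|_{L^1}$, $\|p''\|_{L^1}$, and $\int(p')^2/p=4\int(\phi')^2$ are finite absolute constants. Let $Y=(Y_1,\ldots,Y_n)$ have the density $p_n(y)=\prod_ip(y_i)$. For $a\in[3/8,5/8]$, put
\begin{equation}\label{eq:X}
X_a=a\one+Y-\frac{Y_1+\cdots+Y_n}{n}\,\one .
\end{equation}
This is a random point of $[1/4,3/4]^n$ on the hyperplane $\sum_ix_i=an$. If the entries of $v$ sum to zero, then replacing $Y$ by $Y+v$ replaces $X_a$ by $X_a+v$. For continuous $F:[0,1]^n\to\mathbb{R}$ and $0\leq t\leq1/4$, let
\[
\Delta_tF=\E\bigl[F(X_a+t\one)-2F(X_a)+F(X_a-t\one)\bigr].
\]
A function of few variables cannot tell a motion across the hyperplane from a motion within it. This gives the following estimate.

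\begin{lem}\label{lem:local}
If $Q:[0,1]^n\to[-1,1]$ is continuous and depends on at most $s\leq n/2$ variables, then $|\Delta_tQ|\leq Cst^2$ for $0\leq t\leq1/4$.
\end{lem}

\begin{proof}
Let $S$ be the set of variables on which $Q$ depends. Choose a set $S'$ disjoint from $S$ with $|S'|=|S|$, and put $v=\one_S-\one_{S'}$. Then $Q(X_a+t\one)=Q(X_a+tv)$. Let $\widetilde Q(y)$ be the value of $Q(X_a)$ at $Y=y$, taken to be $0$ where it is undefined. For $|t|\leq1/4$,
\[
\psi(t):=\E\,Q(X_a+t\one)=\int\widetilde Q(y)\,p_n(y-tv)\,dy ,
\]
and so $|\psi''|\leq\|\partial_v^2p_n\|_{L^1}$. With $\xi_i=p'(y_i)/p(y_i)$, we have, in the interior of the support of $p_n$,
\[
\partial_v^2p_n=\sum_iv_i^2\,\partial_i^2p_n+p_n\Bigl(\Bigl(\sum_iv_i\xi_i\Bigr)^2-\sum_iv_i^2\xi_i^2\Bigr).
\]
Under $p_n$, the $\xi_i$ are independent with mean zero and variance $\int(p')^2/p$. Therefore $\|\partial_v^2p_n\|_{L^1}\leq C\sum_iv_i^2\leq Cs$. The claim follows since $\Delta_tQ=\psi(t)-2\psi(0)+\psi(-t)$.
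\end{proof}

We can now bound how sharply a $\sigma$-tree of given length can bend along a hyperplane.

\begin{prop}\label{prop:bend}
Let $n\geq2$, $a\in[3/8,5/8]$, and $h=1/(8\sqrt{n\log 2n})$. Every $\sigma$-tree $\tau$ in $n$ variables satisfies
\[
|\Delta_\eta\tau|\leq C\,\eta\,\ell(\tau)\sqrt{\frac{\log 2n}{n}},\qquad\text{for }0<\eta\leq h .
\]
\end{prop}

\begin{proof}
Convexity of $V_\tau\pm\tau$ gives $|\Delta_\eta\tau|\leq\Delta_\eta V_\tau$. The function $t\mapsto\Delta_tV_\tau$ is convex and vanishes at $0$, so $\Delta_\eta V_\tau\leq(\eta/h)\Delta_hV_\tau$. Now use Lemma~\ref{lem:split}. Each exceptional function contributes at most $4$ to $\Delta_hV_\tau$, and Lemma~\ref{lem:local} applies to the others. Thus
\[
\Delta_hV_\tau\leq\frac{24\,\ell(\tau)}{n}+Ch^2\ell(\tau)\log 2n\leq\frac{C\ell(\tau)}{n}.\qedhere
\]
\end{proof}

\subsection{The lower bound for neurons}
Some condition on the bias is needed, as $\sigma(x_1+\cdots+x_n)=x_1\oplus\cdots\oplus x_n$ has length $n$. We require that the transition region $\{0\leq A\leq1\}$ contain the center of the cube.

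\begin{thm}\label{thm:lower}
Let $A$ be as in \eqref{eq:neuron}, with $|m_1|\geq\cdots\geq|m_n|\geq1$ and $0\leq A(\frac12\one)\leq1$. Every $\sigma$-tree $\tau$, and in particular every DMV term, with $|\tau-\sigma(A)|\leq1/5$ on $[0,1]^n$ satisfies
\[
\ell(\tau)\geq c\sum_{i=1}^n|m_i|\sqrt{\frac{i}{\log 2i}} .
\]
\end{thm}

\begin{proof}
For a power of two $N\leq n$, let $G_N=\{i:N/2<i\leq N\}$, $s=|G_N|$, and $\mu=|m_N|$. We show that
\begin{equation}\label{eq:block}
\sum_{i\in G_N}\ell_i(\tau)\geq c\,|m_N|\,\frac{N^{3/2}}{\sqrt{\log 2N}} .
\end{equation}
The theorem follows by summing over $N$. Indeed, the sets $G_N$ are disjoint, and the indices $N\leq i<2N$ contribute at most $|m_N|N\sqrt{2N/\log 2N}$ to the sum in the statement.

Starting from $\frac12\one$ and moving $x_i$ by $1/(2|m_i|)$ in a suitable direction changes $\sigma(A)$ by $1/2$, and hence $\tau$ by at least $1/10$. Lemma~\ref{lem:convex} gives $\ell_i(\tau)\geq|m_i|/5$. This proves \eqref{eq:block} for $s<2^{10}$.

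Let $s\geq2^{10}$. Substitute $x_i=\frac12$ for $i\notin G_N$, and $x_i=\frac12+\frac{\mu}{m_i}(y_i-\frac12)$ for $i\in G_N$. Since $\mu\leq|m_i|$ on $G_N$, the result is a $\sigma$-tree $\tau'$ in $s$ variables, and its length is the left-hand side of \eqref{eq:block}. It is within $1/5$ of
\[
\sigma\Bigl(\beta+\mu\sum_{i\in G_N}\bigl(y_i-\tfrac12\bigr)\Bigr),\qquad\beta=A(\tfrac12\one).
\]
Put $\eta=1/(\mu s)$ and $a=\frac12-\beta\eta$. These values are admissible in Proposition~\ref{prop:bend} for $s$ variables, because $s\geq64\log 2s$. At the points $X_a-\eta\one$, $X_a$, and $X_a+\eta\one$, the displayed function takes the values $0$, $0$, and $1$. Hence $\Delta_\eta\tau'\geq1-4/5$, and the proposition yields $\ell(\tau')\geq c\mu s^{3/2}/\sqrt{\log 2s}$.
\end{proof}

\section{Extracting short DMV terms from neurons}\label{sec:upper}
The construction has two stages. We first build many short terms for a scaled-down neuron, most of which are correct at any given input. We then add them up in a way that uses only correct ones and restores exactly the right scale.

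\subsection{Signed terms and balanced layouts}
Cancellation is easier to describe when values may be negative.

\begin{defn}[Signed term]
A \emph{signed term} is an expression formed from variables and rational constants in $[-1,1]$ by means of $u\mapsto-u$, $u\mapsto u/j$ for $j\in\mathbb{N}$, and
\[
u\boxplus v=\max\{-1,\min\{1,u+v\}\}.
\]
The variables range over $[0,1]$, and length again counts their occurrences. A signed term is \emph{negation-free} if it does not use $u\mapsto-u$; negative constants are allowed.
\end{defn}

For rational $\beta\in(0,1]$, we write $[u]_\beta=\max\{0,\min\{\beta,u\}\}$. This truncation needs no negation and does not change the length, since $\max\{0,u\}=(u\boxplus(-1))\boxplus1$ and $\min\{\beta,u\}=(u\boxplus(1-\beta))\boxplus(\beta-1)$. Note that $[t/R]_{1/R}=\sigma(t)/R$.

\begin{lem}\label{lem:signed}
For every signed term $u$, there is a DMV term for $\sigma(u)$ of length $4\ell(u)$. It is negation-free if $u$ is.
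\end{lem}

\begin{proof}
See Appendix~\ref{app:signed}.
\end{proof}

\begin{defn}[Layout]
Let $B$ be an affine function with constant coefficient $\beta\in\mathbb{Q}$. A \emph{layout} of $B$ is a finite family of summands of the form $x_i/j$, $j\in\mathbb{N}$, that add up to $B-\beta$, each of them placed at a point of $[0,1)$. For a dyadic interval $I$, let $B_I$ be $|I|\beta$ plus the summands placed in $I$. The layout is \emph{balanced at $x$} if
\[
\bigl|B_I(x)-|I|B(x)\bigr|\leq1/4,\qquad\text{for all dyadic }I.
\]
\end{defn}

\begin{lem}\label{lem:layout}
For every layout of $B$ with $N$ summands, there is a negation-free signed term $u$ of length $N$ such that $[u(x)]_{1/4}=[B(x)]_{1/4}$ at every $x\in[0,1]^n$ at which the layout is balanced.
\end{lem}

\begin{proof}
Consider the largest dyadic intervals $I$ for which $|I|(|\beta|+\max_{[0,1]^n}|B|)\leq1/4$. For each of them, let $u_I$ be the $\boxplus$-sum, taken from left to right, of $|I|\beta$ and the summands placed in $I$. For a longer dyadic interval $I$ with halves $I'$ and $I''$, let $u_I=u_{I'}\boxplus u_{I''}$. Put $u=u_{[0,1)}$.

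Let the layout be balanced at $x$, and evaluate everything at $x$. On the finest level, the partial sums increase from $|I|\beta\geq-1/4$ to $B_I\leq1/2$, so $u_I=B_I$. By induction, $u_I=B_I$ on every level with $|I||B|\leq3/4$, because $|B_I|\leq1$ there. This settles the case $|B|\leq3/4$.

If $B>3/4$, there is a level below the root with $3/8<|I|B\leq3/4$. On this level, $u_I=B_I\geq1/8$ for all $I$. Hence $u_I\geq1/4$ on all coarser levels, and in particular $u\geq1/4$. In the same way, $B<-3/4$ implies $u\leq-1/4$.
\end{proof}

Balanced layouts will come from random permutations. Let $N$ be a power of two, let $z\in[0,1]^N$, and let $\pi$ be a permutation of the coordinates, regarded as a bijection onto $\{0,\ldots,N-1\}$. For dyadic $J$, put
\[
D^\pi_J(z)=\sum_{e:\ \pi(e)/N\in J}z_e-|J|\sum_ez_e,\qquad\qquad\|z\|_\pi=\max_{|J|\geq1/N}\frac{|D^\pi_J(z)|}{\sqrt N\,|J|^{1/4}} .
\]
Both parts of $D_J^\pi(z)$ lie between $0$ and $\max\{1,N|J|\}$. Therefore
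\begin{equation}\label{eq:trivial}
\|z\|_\pi\leq\sqrt N,\qquad\text{and}\qquad|D^\pi_J(z)|\leq1\quad\text{for }|J|<1/N .
\end{equation}

\begin{lem}\label{lem:perm}
For every power of two $N$, every $R\in\mathbb{N}$, and every $t\geq2$, there are permutations $\pi_1,\ldots,\pi_R$ such that, for all $z\in[0,1]^N$,
\[
\bigl|\{r:\|z\|_{\pi_r}>2t\}\bigr|\leq\frac{N+Re^{-2t^2}}{t^2}.
\]
\end{lem}

\begin{proof}
See Appendix~\ref{app:perm}.
\end{proof}

\subsection{Exact extraction}
The number of correct terms varies with the input, so their plain sum is only an approximation. The next lemma removes the error, provided that correctness can be certified. It uses each of the terms only a bounded number of times.

\begin{lem}\label{lem:combine}
Let $R$ be a positive multiple of $8$, and let $y_1,\ldots,y_R$ be signed terms with values in $[0,1/R]$. Let $f,g_1,\ldots,g_R:[0,1]^n\to[0,1]$, where each $g_r/R$ is given by a signed term of length at most $\lambda$. Suppose that, for every $x$,
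\begin{enumerate}
\item $g_1(x)+\cdots+g_R(x)\geq R/2$,
\item $y_r(x)=f(x)/R$ whenever $g_r(x)>0$.
\end{enumerate}
Then $f$ is given by a signed term of length at most $C\bigl(\sum_r\ell(y_r)+R^3\lambda\bigr)$.
\end{lem}

\begin{proof}
Put $S_r=\min\{R/2,\,g_1+\cdots+g_r\}$. Then $S_0=0$, $S_R=R/2$, and $0\leq S_r-S_{r-1}\leq1$. On $[0,R/2]$, consider the trapezoidal wave
\[
\Lambda(S)=\sum_{j=0}^{R/8-1}\bigl(\sigma(S-4j)-\sigma(S-4j-2)\bigr).
\]
It rises from $0$ to $1$ exactly $R/8$ times, and it is monotone on every interval of length at most $1$. The function $S_r/R$ has a signed term of length at most $R\lambda$. Hence $z_r=\Lambda(S_r)/R$, which is an alternating sum of $R/4$ truncations $[S_r/R-2j/R]_{1/R}$, has one of length at most $R^2\lambda$. Define
\[
\Theta=\sum_{r=1}^R\rho\bigl(\min\{y_r,z_r\}-\min\{y_r,z_{r-1}\}\bigr).
\]
As $\min\{y,z\}=y-\rho(y-z)$ and all intermediate values lie in $[-1,1]$, the function $\Theta$ has a signed term of length at most $C(\sum_r\ell(y_r)+R^3\lambda)$.

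Fix $x$. If $g_r(x)=0$, then $z_r=z_{r-1}$, and the $r$-th summand vanishes whatever the value of $y_r$. By the second assumption, we may therefore replace every $y_r$ by $f/R$. Since $\Lambda$ is monotone on each $[S_{r-1},S_r]$, the sum becomes the total increase of $S\mapsto\min\{f,\Lambda(S)\}/R$ over $[0,R/2]$. This equals $(R/8)(f/R)=f/8$. The $\boxplus$-sum of eight copies of $\Theta$ is thus $f$.
\end{proof}

We are now in a position to prove the counterpart of Theorem~\ref{thm:lower}.

\begin{thm}\label{thm:upper}
Let $A$ be as in \eqref{eq:neuron}, with $|m_1|\geq\cdots\geq|m_n|\geq1$ and arbitrary $b\in\mathbb{Q}$. Then the function $\sigma(A)$ on $[0,1]^n$ satisfies
\[
L(\sigma(A))\leq C\sum_{i=1}^n|m_i|\sqrt{i\log\log 4i}+Cn^6\qquad\text{and}\qquad L(\sigma(A))\leq C\sum_{i=1}^ni\,|m_i| .
\]
\end{thm}

\begin{proof}
Replacing $x_i$ by $\lnot x_i$ where necessary, we may assume that all $m_i$ are positive. By Lemma~\ref{lem:signed}, it suffices to construct signed terms.

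\smallskip
\noindent\textit{Step 1: Binary digits.} Expand each $m_i$ into distinct powers of two, and sort all of these as $w_1\geq\cdots\geq w_\nu$. Then $A=b+\sum_{e=1}^\nu w_ex_{i(e)}$ and $\nu\leq n\log 2m_1$. For $0\leq l\leq\log\nu$, let group $l$ consist of the indices $2^l\leq e<2^{l+1}$. Put $\mu_l=w_{2^l}$ and
\[
z^l=\bigl(w_ex_{i(e)}/\mu_l\bigr)_{2^l\leq e<2^{l+1}}\in[0,1]^{2^l},
\]
where entries with $e>\nu$ are zero.

Let $\omega(i)$ stand for either $i$ or $\sqrt{i\log\log 4i}$. In both cases, $\omega$ is increasing and $\omega(ji)\leq Cj\,\omega(i)$ for $i,j\in\mathbb{N}$. We claim that
\begin{equation}\label{eq:digits}
\sum_l2^l\mu_l\,\omega(2^l)\leq C\sum_ew_e\,\omega(e)\leq C\sum_im_i\,\omega(i).
\end{equation}
The first inequality holds because $w_e\geq\mu_l$ for $2^{l-1}<e\leq2^l$. For the second, note that the $j$-th largest power in the expansion of $m_i$ is at most $2^{1-j}m_i$. If the powers are listed by increasing $ij^2$, its position is at most $\sum_{j'\geq1}ij^2/j'^2\leq2ij^2$. The sorted order minimizes the middle sum, which is hence at most $\sum_{i,j}2^{1-j}m_i\,\omega(2ij^2)\leq C\sum_im_i\,\omega(i)$.

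\smallskip
\noindent\textit{Step 2: Layouts of $A/R$.} Let $R\geq4$ be a power of two. For each $l$, let $t_l\geq1$ and let $\pi^l$ be a permutation of group $l$. Let $q_l$ be the least power of two with $q_l\geq200\,t_l2^{l/2}\mu_l/R$, and put
\[
n_l=\max_{l'\geq l}2^{\lfloor(l'-l)/2\rfloor}q_{l'} .
\]
The $n_l$ are powers of two with $n_l\geq q_l$, $n_l\geq n_{l+1}$, and $n_l\geq2n_{l+2}$. In particular, no value occurs more than twice among them.

We repeat group $l$ with period $1/n_l$. That is, for $e\leq\nu$ in group $l$ and $0\leq j<n_l$, we place the summand $w_ex_{i(e)}/(Rn_l)$ at the point $(j+2^{-l}\pi^l(e))/n_l$. Since $Rn_l/w_e$ is a power of two, this is a layout of $B=A/R$. The number of summands is at most
\begin{equation}\label{eq:count}
\sum_l2^ln_l\leq4\sum_l2^lq_l\leq C\nu+\frac CR\sum_lt_l\,2^{3l/2}\mu_l .
\end{equation}

We claim that the layout is balanced at every $x$ with
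\begin{equation}\label{eq:good}
\|z^l\|_{\pi^l}\leq3t_l,\qquad\text{for all }l.
\end{equation}
Fix a dyadic $I$. If $n_l|I|\geq1$, then $I$ consists of full periods, and group $l$ contributes nothing to $B_I-|I|B$. Otherwise, $I$ lies within one period, and the contribution is $\mu_lD_J^{\pi^l}(z^l)/(Rn_l)$ for a dyadic $J$ with $|J|=n_l|I|$. Its absolute value is at most $3|J|^{1/4}/200$ if $|J|\geq2^{-l}$, by \eqref{eq:good}, and at most $2^{-l/2}/200$ if $|J|<2^{-l}$, by \eqref{eq:trivial}. Each length $|J|$ arises from at most two groups. The claim follows from
\[
\frac1{200}\Bigl(6\sum_{j\geq1}2^{-j/4}+\sum_{l\geq0}2^{-l/2}\Bigr)<\frac14 .
\]
Let $u$ be the term supplied by Lemma~\ref{lem:layout}. Then $y=[u]_{1/R}$ has length bounded by \eqref{eq:count}, and $y=\sigma(A)/R$ wherever \eqref{eq:good} holds.

For $R=4$ and $t_l=2^{l/2}$, condition \eqref{eq:good} holds everywhere by \eqref{eq:trivial}. Adding four copies of $y$ and using \eqref{eq:digits} with $\omega(i)=i$, together with $\nu\leq\sum_im_i$, proves the second bound of the theorem.

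\smallskip
\noindent\textit{Step 3: Certificates.} Now let $R$ be the least power of two with $R\geq8\nu$, and let $t_l=2\sqrt{\log(l+2)}$. For each $l$, take permutations $\pi^l_1,\ldots,\pi^l_R$ from Lemma~\ref{lem:perm} with $N=2^l$ and $t=t_l$. Let $y_r$ be the term of Step 2 for the permutations $(\pi^l_r)_l$. At every $x$, the number of $r$ for which $\|z^l\|_{\pi^l_r}>2t_l$ for some $l$ is at most
\begin{equation}\label{eq:bad}
\frac14\sum_l\bigl(2^l+R(l+2)^{-8}\bigr)\leq R/2 .
\end{equation}

For dyadic $J$ with $|J|\geq2^{-l}$, put $\beta_{l,J}=t_l2^{l/2}|J|^{1/4}$, so that $2\leq\beta_{l,J}\leq2\nu$. Define
\[
g_r=\sigma\Bigl(1-\sum_l\ \sum_{|J|\geq2^{-l}}\ \sum_{\pm}\sigma\bigl(\pm D_J^{\pi^l_r}(z^l)-\lceil2\beta_{l,J}\rceil\bigr)\Bigr).
\]
We have $g_r=1$ for every $r$ not counted in \eqref{eq:bad}. If $g_r>0$, then $|D_J^{\pi^l_r}(z^l)|<\lceil2\beta_{l,J}\rceil+1\leq3\beta_{l,J}$ for all $l$ and $J$. In this case \eqref{eq:good} holds, and $y_r=\sigma(A)/R$. Both assumptions of Lemma~\ref{lem:combine} are thus met for $f=\sigma(A)$.

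After division by $R$, the argument of each inner $\sigma$ is the sum of a constant and at most $2\nu$ summands $\pm x_i/j$. The positive parts add up to at most $\nu/R$ and the negative parts to at least $-7\nu/R$, so $\boxplus$ computes this sum exactly. There are at most $8\nu$ such arguments. Truncate each by $[\,\cdot\,]_{1/R}$, and let $\Sigma$ be the $\boxplus$-sum of the results. Then $g_r/R=[1/R-\Sigma]_{1/R}$, also when $\Sigma$ has been cut off at $1$. Hence $g_r/R$ has a signed term of length at most $C\nu^2$.

By Lemma~\ref{lem:combine} and \eqref{eq:count}, $\sigma(A)$ has a signed term of length at most
\[
C\sum_lt_l\,2^{3l/2}\mu_l+C\nu^5 .
\]
For $\omega(i)=\sqrt{i\log\log 4i}$, we have $t_l2^{l/2}=2\omega(2^l)$, so the sum is bounded by \eqref{eq:digits}. Finally, $\nu^5\leq n^6+(\log 2m_1)^{30}\leq n^6+Cm_1$.
\end{proof}

\begin{exmp}
Let $M\geq n^{9/2}$ be an integer. Among the neurons with $n$ inputs and integer weights of absolute value at most $M$, the largest value of $L$ lies between $cMn^{3/2}/\sqrt{\log 2n}$ and $CMn^{3/2}\sqrt{\log\log 4n}$. The lower bound applies to $\sigma(M\sum_ix_i-\lfloor Mn/2\rfloor)$.
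\end{exmp}

\section{The logic of majority CA}\label{sec:CA}
We first construct short terms for $\Maj_{n,k}$ and then show that they are optimal among negation-free terms. At the end of the section, we transfer the lower bound of Section~\ref{sec:lower} from the cube to the grid. For every $i$, some step of size $1/\kappa$ in $x_i$ changes $\Maj_{n,k}$ by $1$. Lemma~\ref{lem:convex} therefore gives
\begin{equation}\label{eq:slope}
L^+(\Maj_{n,k})\geq L(\Maj_{n,k})\geq n\kappa ,
\end{equation}
which will take care of small parameters.

\subsection{Short terms for the majority rule}
Since the rule takes only two values, no certificates are needed.

\begin{prop}\label{prop:maj}
For all $n\geq1$ and $k\geq2$, we have $L^+(\Maj_{n,k})\leq C(k^{2/3}n^{5/3}+kn^{3/2})$.
\end{prop}

\begin{proof}
Let $N$ be the least power of two with $N\geq n$, and extend $x$ by zeros to a vector of length $N$. Put
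\[
t=\max\bigl\{2,(\sqrt N/\kappa)^{1/3}\bigr\},\qquad w=\lceil8t\sqrt N\,\rceil,\qquad R=\kappa w .
\]
Then $Rt^2\geq8N$. Lemma~\ref{lem:perm} thus provides $\pi_1,\ldots,\pi_R$ such that, for every $x$, at most $R/4$ indices $r$ have $\|x\|_{\pi_r}>2t$.

For each $r$, lay out $B=(\sum_ix_i-s_0/\kappa)/w$ by placing $x_i/w$ at $\pi_r(i)/N$. Then $B_I-|I|B=D_I^{\pi_r}(x)/w$. By the choice of $w$ and \eqref{eq:trivial}, the layout is balanced whenever $\|x\|_{\pi_r}\leq2t$. For such $x\in K^n$, the term $u_r$ of Lemma~\ref{lem:layout} satisfies
\[
[u_r]_{1/R}=[B]_{1/R}=\frac1R\,\sigma\Bigl(\kappa\sum_ix_i-s_0\Bigr)=\frac{\Maj_{n,k}(x)}R .
\]
Consequently, the $\boxplus$-sum $S$ of the $R$ terms $[u_r]_{1/R}$ is within $1/4$ of $\Maj_{n,k}$ on $K^n$. With $S'=S\boxplus(-\frac14)$, we get $\sigma(S'\boxplus S')=\Maj_{n,k}$ on $K^n$. Lemma~\ref{lem:signed} yields a negation-free DMV term of length $8nR\leq Cktn^{3/2}$.
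\end{proof}

\begin{rem}
Each $u_r$ contains $O(n)$ operations. The bound hence also holds for the total number of symbols, if each constant and each $\delta_j$ counts as one symbol.
\end{rem}

\subsection{Negation-free terms}\label{sec:positive}
The growth of a negation-free term is controlled by a few bounded monotone functions, each of which sees only part of the input.

\begin{lem}\label{lem:pieces}
Let $\tau$ be a negation-free DMV term, and let $s\in\mathbb{N}$ with $s<\ell(\tau)$. There are $T\leq8\ell(\tau)/s$ nondecreasing functions $F_1,\ldots,F_T:[0,1]^n\to[0,1]$, each depending on at most $s$ variables, such that
\[
\tau(x')-\tau(x)\leq\sum_{j=1}^T\bigl(F_j(x')-F_j(x)\bigr),\qquad\text{whenever }x\leq x'.
\]
\end{lem}

\begin{proof}
See Appendix~\ref{app:pieces}.
\end{proof}

We shall cross the threshold along a random increasing path. The variables of each $F_j$ receive a common random head start, so that $F_j$ is unlikely to grow at the very step at which the threshold is crossed.

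\begin{thm}\label{thm:positive}
For all $n\geq1$ and $k\geq2$,
\[
c\bigl(k^{2/3}n^{5/3}+kn^{3/2}\bigr)\leq L^+(\Maj_{n,k})\leq C\bigl(k^{2/3}n^{5/3}+kn^{3/2}\bigr).
\]
\end{thm}

\begin{proof}
The upper bound is Proposition~\ref{prop:maj}. For the lower bound, \eqref{eq:slope} allows us to assume $n\geq16$. Let $\tau$ be a negation-free term for $\Maj_{n,k}$, and apply Lemma~\ref{lem:pieces} with $s=\lfloor n/8\rfloor$. Then $T\leq128\,\ell(\tau)/n$, and each $F_j$ depends only on the variables in a nonempty set $S_j$ with $|S_j|\leq n/8$.

\smallskip
\noindent\textit{The path.} Let $\varepsilon=1/100$, and let $\xi_1,\xi_2,\ldots$ be independent standard Gaussian variables. Define $\theta\in\mathbb{R}^n$ by
\[
\theta=\frac{\varepsilon}{\sqrt T}\sum_{j=1}^T\xi_j\one_{S_j}\quad\text{if }T\leq n,\qquad\qquad\theta=\varepsilon(\xi_1,\ldots,\xi_n)\quad\text{if }T>n.
\]
In both cases $\E\theta_i^2\leq\varepsilon^2$. Moreover, for each $j$ we can write
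\begin{equation}\label{eq:theta}
\theta=t\,\one_{S_j}+\theta',
\end{equation}
where $t$ is independent of $\theta'$ and has a density bounded by $H=\varepsilon^{-1}\sqrt{\min\{T,n\}}$. In the first case, take $t=\varepsilon\xi_j/\sqrt T$. In the second, take for $t$ the average of the $\theta_i$ over $S_j$.

Let $N_1,\ldots,N_n$ be right-continuous Poisson processes of rate $\kappa$ on $[0,\infty)$, independent of each other and of $\theta$, and extended by $0$ to negative times. Put
\[
x_i(u)=\min\{1,\,N_i(u+\theta_i)/\kappa\},\qquad u\in\mathbb{R}.
\]
Almost surely, $x(u)$ moves through $K^n$ from $0$ to $\one$ by steps of size $1/\kappa$ in one coordinate at a time. Let $u^*$ be the time of step number $s_0+1$. At this step $\tau$ increases by $1$, so the increments of the $F_j$ at $u^*$ add up to at least $1$.

Say that coordinate $i$ is \emph{running} at time $u$ if $u+\theta_i>0$ and $x_i(u)<1$. Let $\mathcal G$ be the event that at least $n/4$ coordinates are running at $u^*$. Since $\E\,x_i(1/10)\leq1/10+\varepsilon$, Markov's inequality gives $\Prob(u^*\leq1/10)\leq0.22$. Since $\Prob(\theta_i\leq-1/10)\leq100\varepsilon^2$, the probability that more than $n/8$ coordinates have $\theta_i\leq-1/10$ is at most $0.08$. At time $u^*$, at most $n/2+1$ coordinates equal $1$. Outside the two exceptional events, at least $3n/8-1\geq n/4$ coordinates are therefore running. Hence $\Prob(\mathcal G)\geq0.7$.

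\smallskip
\noindent\textit{The contribution of one function.} Fix $j$, use \eqref{eq:theta}, and condition on $\theta'$ and on the processes $N_i$ with $i\in S_j$. The coordinates in $S_j$ are now deterministic functions of $u+t$. So $F_j$ jumps at finitely many deterministic values of $u+t$, by amounts that add up to at most $1$. The coordinates outside $S_j$ form a process that is independent of $t$.

For an integer $q$, let $U_q$ be the set of times $u$ at which $\kappa\sum_{i\notin S_j}x_i(u)=q$ and at least $n/8$ coordinates outside $S_j$ are running. At these times, the sum passes from $q$ to $q+1$ at rate at least $\kappa n/8$. The expected number of such passages is the expected time integral of their rate, and there is at most one passage. The expected Lebesgue measure of $U_q$ is thus at most $8/(\kappa n)$.

Consider the jump of $F_j$ at $u+t=a$. If it takes place at $u^*$ and $\mathcal G$ holds, then $a-t\in U_q$, where $q$ is $s_0+1$ minus the deterministic value of $\kappa\sum_{i\in S_j}x_i$ after the jump. As $t$ is independent of $U_q$, this has probability at most $8H/(\kappa n)$. Summing over the jumps, and then removing the conditioning, we obtain
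\[
\E\bigl[\mathbbm{1}_{\mathcal G}\cdot(\text{increment of }F_j\text{ at }u^*)\bigr]\leq\frac{8H}{\kappa n}.
\]

Summation over $j$ gives $0.7\leq8TH/(\kappa n)$, that is, $T\sqrt{\min\{T,n\}}\geq c\kappa n$. It follows that $T\geq c(\kappa n)^{2/3}$ and $T\geq c\kappa\sqrt n$. The proof is completed by recalling that $\ell(\tau)\geq nT/128$.
\end{proof}

\subsection{Terms with negation}
A term for a CA is constrained only on $K^n$. We show that a short term nevertheless has, on average, the expected value between the grid points of a hyperplane.

\begin{lem}\label{lem:grid}
Let $\kappa\geq8$, and let $a\in[3/8,5/8]$ be such that $an\kappa$ is an integer. Suppose that the $\sigma$-tree $\tau$ takes the value $\beta$ at all $x\in K^n$ with $\sum_ix_i=an$. Then the random point $X_a$ in \eqref{eq:X} satisfies $|\E\,\tau(X_a)-\beta|\leq C\ell(\tau)/\kappa^2$.
\end{lem}

\begin{proof}
Write $X=X_a$, $V=V_\tau$, and $d_j=(e_j-e_{j+1})/\kappa$ for $1\leq j<n$. Every point $X+\sum_j\zeta_jd_j$ with $|\zeta_j|\leq1$ lies in $[0,1]^n$. Given $X$, choose independent $\zeta_j\in[-1,1]$ with mean zero such that $\kappa(X_1+\cdots+X_j)+\zeta_j$ is an integer. All partial sums of $Z=X+\sum_j\zeta_jd_j$ are then multiples of $1/\kappa$, and the total is $an$. Thus $Z\in K^n$ and $\tau(Z)=\beta$. Jensen's inequality for $V+\tau$ and $V-\tau$ gives
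\[
|\beta-\E\,\tau(X)|\leq\E\,V(Z)-\E\,V(X).
\]

Next, round each $\zeta_j$ independently to a sign $\epsilon_j\in\{-1,1\}$ with conditional mean $\zeta_j$. The $\epsilon_j$ are independent fair signs, and they are independent of $X$. With $W_j=\sum_{i<j}\epsilon_id_i$, Jensen's inequality gives $\E\,V(Z)\leq\E\,V(X+W_n)$. Let
\[
F_j(x)=\E\bigl[V(x+W_j+d_j)-V(x+W_j)\bigr].
\]
By Lemma~\ref{lem:convex}, $|F_j|\leq(\ell_j(\tau)+\ell_{j+1}(\tau))/\kappa$ at the points $X$ and $X-d_j$. Averaging over $\epsilon_j$ yields
\[
\E\,V(X+W_{j+1})-\E\,V(X+W_j)=\tfrac12\bigl(\E\,F_j(X)-\E\,F_j(X-d_j)\bigr).
\]
The point $X-d_j$ arises from \eqref{eq:X} when $Y$ is replaced by $Y-d_j$, and the densities of $Y$ and $Y-d_j$ differ by at most $2\|p'\|_{L^1}/\kappa$ in $L^1$. The right-hand side is therefore at most $C(\ell_j(\tau)+\ell_{j+1}(\tau))/\kappa^2$. Summing over $j$ proves the lemma.
\end{proof}

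\begin{thm}\label{thm:general}
Let $n\geq1$, $k\geq2$, and $s=\min\{n,\lfloor k^{2/3}\rfloor\}$. Then $L(\Maj_{n,k})\geq c\,kn\sqrt{s/\log 2s}$. In particular, for $k\geq n^{3/2}$,
\[
c\,\frac{kn^{3/2}}{\sqrt{\log 2n}}\leq L(\Maj_{n,k})\leq C\,kn^{3/2}.
\]
\end{thm}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:maj}. For the lower bound, \eqref{eq:slope} allows us to assume $s\geq5$, which implies $\kappa\geq8$.

First let $s=n$, so that $k\geq n^{3/2}$, and let $\tau$ be a term for $\Maj_{n,k}$. Put $\eta=1/(n\kappa)$ and $a=s_0\eta$. The numbers $a-\eta$, $a$, and $a+\eta$ lie in $[3/8,5/8]$. On the grid points of the three corresponding hyperplanes, $\tau$ equals $0$, $0$, and $1$. As $X_a\pm\eta\one=X_{a\pm\eta}$, Lemma~\ref{lem:grid} gives $\Delta_\eta\tau\geq1-C\ell(\tau)/\kappa^2$. Proposition~\ref{prop:bend} applies because $n\kappa\geq8\sqrt{n\log 2n}$. Together they yield
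\[
1\leq C\ell(\tau)\Bigl(\frac1{\kappa^2}+\frac{\sqrt{\log 2n}}{\kappa n^{3/2}}\Bigr)\leq C\ell(\tau)\,\frac{\sqrt{\log 2n}}{kn^{3/2}} .
\]

For $s<n$, choose $\lfloor n/s\rfloor$ disjoint blocks of $s$ variables. For a given block, fix the remaining variables at values in $K$ whose sum is $(\lfloor n\kappa/2\rfloor-\lfloor s\kappa/2\rfloor)/\kappa$. This turns a term for $\Maj_{n,k}$ into one for $\Maj_{s,k}$. By the first case, the variables of each block occur at least $cks^{3/2}/\sqrt{\log 2s}$ times. Summing over the blocks completes the proof.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:signed}}\label{app:signed}
By induction on $u$, we construct a DMV term $\hat u$ of the same length whose value is $\frac12+\frac u4\in[\frac14,\frac34]$. Constants are mapped to constants, and
\[
\hat x_i=\delta_4x_i\oplus\tfrac12,\qquad\widehat{-u}=\lnot\hat u,\qquad\widehat{u/j}=\delta_j\hat u\oplus\bigl(\tfrac12-\tfrac1{2j}\bigr).
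\]
The term $w=(\hat u\odot\frac34)\oplus(\hat v\odot\frac34)$ has the value $\frac12+\frac{u+v}4$. Hence we can take
\[
\widehat{u\boxplus v}=\bigl((w\odot\tfrac34)\oplus\tfrac12\bigr)\odot\tfrac34=\min\bigl\{\tfrac34,\max\{\tfrac14,w\}\bigr\}.
\]
Finally, $\hat u\odot\frac12=\sigma(u)/4$, and the $\oplus$-sum of four copies of this term is $\sigma(u)$. The operation $\lnot$ was used only for $-u$.\qed

\section{Proof of Lemma~\ref{lem:perm}}\label{app:perm}
We use Hoeffding's inequality for sampling without replacement \cite[Theorems 1 and 4]{Hoe}: the sum of $s$ numbers drawn without replacement from a list of numbers in $[0,1]$ deviates from its mean by at least $\lambda$ with probability at most $2e^{-2\lambda^2/s}$.

Fix $z\in[0,1]^N$ and let $\pi$ be uniformly random. For $J=[0,1)$, we have $D_J^\pi(z)=0$. For each of the $2^j$ dyadic intervals of length $2^{-j}\geq1/N$, the inequality applies with $s=2^{-j}N$. Since $2^{j/2}\geq1+0.4j$ for $j\in\mathbb{N}$, we get, for $y\geq2$,
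\[
\Prob(\|z\|_\pi\geq y)\leq\sum_{j\geq1}2^{j+1}\exp(-2y^22^{j/2})\leq e^{-2y^2}\sum_{j\geq1}2^{j+1}e^{-3j}\leq e^{-2y^2}.
\]
Consequently,
\[
\E\exp\bigl(\rho(\|z\|_\pi-t)^2\bigr)\leq1+\int_0^\infty2y\,e^{y^2}e^{-2(t+y)^2}\,dy\leq1+e^{-2t^2}.
\]
Let $\pi_1,\ldots,\pi_R$ be independent and uniformly random, and put $\Phi(z)=\sum_r\rho(\|z\|_{\pi_r}-t)^2$. Then
\[
\E\sum_{z\in\{0,1\}^N}e^{\Phi(z)}\leq2^N\exp(Re^{-2t^2}).
\]
For some choice of the permutations, we thus have $\Phi\leq N+Re^{-2t^2}$ on $\{0,1\}^N$. Each $\|\cdot\|_\pi$ is a seminorm, so $\Phi$ is convex, and the bound extends to $[0,1]^N$. Every $r$ with $\|z\|_{\pi_r}>2t$ contributes more than $t^2$ to $\Phi(z)$.\qed

\section{Proof of Lemma~\ref{lem:pieces}}\label{app:pieces}
We first describe a negation-free term $\gamma(x,y)$ in which the variable $y$ occurs exactly once. We claim that there are $\lambda\in(0,1]$ and a nonincreasing function $q:[0,1]^n\to[0,1]$, depending only on the $x$-variables of $\gamma$, with the following property. For each $x$, the function $y\mapsto\gamma(x,y)$ is constant on $[0,q(x)]$, has slope $\lambda$ on a possibly empty interval starting at $q(x)$, and is constant afterwards.

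For $\gamma=y$, take $\lambda=1$ and $q=0$. Every other $\gamma$ is obtained, up to the order of arguments, by repeatedly substituting $y\oplus w(x)$, $y\odot w(x)$, or $\delta_jy$ for $y$, where $w$ is negation-free and hence nondecreasing. These substitutions preserve the property if $(\lambda,q)$ is replaced by
\[
\bigl(\lambda,\ \rho(q-w)\bigr),\qquad\bigl(\lambda,\ \min\{1,q+1-w\}\bigr),\qquad\bigl(\lambda/j,\ \min\{1,jq\}\bigr),
\]
respectively. This proves the claim, which can be written as
\begin{equation}\label{eq:context}
\gamma(x,y)=\min\bigl\{\gamma(x,1),\ \gamma(x,0)+\lambda\rho(y-q(x))\bigr\}.
\end{equation}

We now prove the lemma by induction on $\ell=\ell(\tau)$, in the form that one function suffices for $\ell\leq s$, and $8\ell/s-3$ functions suffice for $\ell>s$. For $\ell\leq s$, take $F_1=\tau$.

For $\ell>s$, choose a minimal subterm of length greater than $\ell-s$. Its length is at least $2$, so by minimality it has the form $\tau_1\oplus\tau_2$ or $\tau_1\odot\tau_2$ with $\ell(\tau_1),\ell(\tau_2)\leq\ell-s$. Replacing it by $y$ gives a term $\gamma(x,y)$ with fewer than $s$ occurrences of $x$-variables. By \eqref{eq:context}, the increment of $\tau$ from $x$ to $x'\geq x$ is at most the sum of the increments of the five nondecreasing functions
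\[
\gamma(\cdot,1),\qquad\gamma(\cdot,0),\qquad1-q,\qquad\tau_1,\qquad\tau_2 .
\]
We keep the first three and apply the induction hypothesis to the last two. If neither $\tau_1$ nor $\tau_2$ is longer than $s$, this gives $5\leq8\ell/s-3$ functions. If exactly one is, it gives at most $4+8(\ell-s)/s-3$. If both are, it gives at most $3+8\ell/s-6$. In all cases the number is at most $8\ell/s-3$.\qed

\end{document}
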